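# Convexity of the Distortion of Two-description Scalar Quantizers by Sorting

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dumitrescu and Wu showed that, for a finite source, the minimum expected distortion of a balanced fixed-rate two-description scalar quantizer (2DSQ) with convex codecells is convex in the number of codecells. We give a short proof of this theorem and of its stronger form for paths in a graph. The thresholds of two 2DSQs are merged, sorted and dealt in turn to four new side quantizers. One inequality, applied twice, shows that the total distortion does not increase. The same step shows that an optimal 2DSQ can be chosen with alternating thresholds.**

**The inequality is proved directly, one source symbol at a time, under a monotonicity condition. The condition holds for squared error with centroid reproduction, and for every monotone distortion measure when the source symbols are allowed as reproduction values. The inequality is also proved for all codecell distortions with the Monge property, which is the hypothesis used in the original proof.**

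***Index Terms*—Multiple description quantization, convex codecells, Lagrangian optimization, minimum-weight $k$-edge path, Monge property.**

## I. Introduction

The design of two-description scalar quantizers began with the locally optimal algorithm of Vaishampayan [13]. For finite sources and convex codecells, Muresan and Effros [10] obtained global optima by a reduction to shortest paths. Dumitrescu and Wu [6] showed that in the balanced case the thresholds of the two side quantizers may be taken to alternate, which gives a smaller graph. In [7] they proved that the minimum weight of an $l$-edge path in this graph is convex in $l$, given the Monge property of the codecell distortions. This is the main theorem of [7]. It ensures that a Lagrangian multiplier exists for every number of codecells.

For a single description, the corresponding convexity is due to Bein, Larmore and Park [2] and to Aggarwal, Schieber and Tokuyama [1]. It is proved by swapping the tails of two paths; see also Wan [14]. Chi and Lian [3] use both this result and an uncrossing of paths by termwise minima and maxima. All of these arguments start from the Monge property. With two descriptions an edge weight depends on three consecutive thresholds, and the swap in [7] becomes a long case analysis. We know of no other proof of the two-description theorem.

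This paper proves the theorem by sorting. Our one lemma says that if the thresholds of $m$ partitions are sorted and dealt like cards into $m$ hands, the total distortion does not increase. With $m=4$ it handles the side quantizers of two 2DSQs, and with $m=2$ it handles their central quantizers. Convexity and alternation follow together, and no earlier result is used as an input. We assume either the monotonicity condition (3) below or the Monge property (4). The second alternative covers every instance to which the proof in [7] applies.

The operation itself is not new. Merging and splitting by odd and even positions is the sorting operator of Sturmfels [11, Ch. 14], and it appears in one-dimensional optimal transport with repulsive costs [4], [5, Sec. 5]. The optimality of a sorted matching for Monge costs is classical [9]. The best ordering of thresholds for symmetric quantizers was determined in [6] and, for more descriptions, in [8]. Our contributions are to deal the thresholds of two 2DSQs at once, and to prove the lemma directly by sorting the reproduction values as well.

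Section II fixes the notation and the hypotheses, and Section III recalls the graph. Section IV gives the construction and the theorem, which is proved in Appendix A. Section V treats the monotonicity used by the algorithm of [7]. Section VI shows that some condition on the reproduction alphabet is needed, and Section VII concludes.

## II. Problem Formulation and Existing Proof

The source takes the values $x_1<\dots<x_N$ with probabilities $p_1,\dots,p_N$. For integers $0\le a\le b\le N$, the codecell $(a,b]$ consists of the symbols $x_j$ with $a<j\le b$. Given a real-valued distortion measure $d$ and a reproduction alphabet $\mathcal B\subseteq\mathbf R$, put

$$D(a,b]=\min_{y\in\mathcal B}\sum_{a<j\le b}p_j\,d(x_j,y).\tag{1}$$

Thus $D(a,a]=0$. We assume that the minimum is attained. This is so in both settings of [7], namely finite $\mathcal B$, and squared error with $\mathcal B=\mathbf R$.

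A *list* is a finite nondecreasing sequence $T$ of integers in $[0,N]$, possibly empty. Consecutive entries of $0,T,N$ delimit the $|T|+1$ codecells of a partition, some of which may be empty. The sum of their distortions is $D(T)$. We write $T+T'$ for the sorted merge of two lists, with repetitions kept. To *deal* a list $z_1\le\dots\le z_n$ into $m$ *hands* is to form the lists

$$H_k=(z_k,\ z_{k+m},\ z_{k+2m},\dots),\qquad 1\le k\le m.$$

A convex 2DSQ is a pair $\mathbf Q=(U,V)$ of strictly increasing lists with entries in $[1,N-1]$. They give the thresholds of the side quantizers, and $U+V$ gives those of the central quantizer. Let each description arrive alone with probability $\omega\ge0$, and let both arrive with probability $\omega_0\ge 0$. Up to an additive constant, the expected distortion is

$$C(\mathbf Q)=\omega\,\big(D(U)+D(V)\big)+\omega_0\,D(U+V).\tag{2}$$

The *size* of $\mathbf Q$ is $|U|+|V|$. We call $\mathbf Q$ *alternating* if $U$ and $V$ are the two hands of $U+V$. We call it *$K$-level balanced* if $|U|=|V|=K-1$. Define

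- $F(n)$, for $0\le n\le 2N-2$, as the least value of $C$ over all convex 2DSQs of size $n$;
- $\bar D(K)$, for $1\le K\le N$, as the least value of $C$ over the $K$-level balanced ones.

We use either of two hypotheses. The first is that there are $r_1\le\dots\le r_N$ in $\mathcal B$ such that, for every $j$ and all $y,y'\in\mathcal B$,

$$d(x_j,y)\le d(x_j,y')\quad\text{if }\ r_j\le y\le y'\ \text{ or }\ y'\le y\le r_j.\tag{3}$$

The measure $d$ is *monotone* if $d(x,y)$ does not decrease as $y$ moves away from $x$ on either side. If $d$ is monotone and $\mathcal B$ contains the source symbols, then (3) holds with $r_j=x_j$. This includes squared error with centroids. Finite grids are discussed in Section VI.

The second hypothesis is the Monge property

$$D(a,b]+D(a',b']\le D(a,b']+D(a',b],\qquad a\le a'\le b\le b'.\tag{4}$$

The proof in [7] takes (4) from Wu and Zhang [15]. From [6] it takes the alternation of thresholds and a three-part inequality for exchanging edges. It then proves a path exchange lemma. That lemma selects two extremal indices, distinguishes three cases and, in the main case, weaves two subpaths together. Lemma 1 in Appendix A replaces all four ingredients.

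## III. Graph Representation

The graph $G$ of [6], [7] has a node $ab$ for each pair $0\le a\le b\le N$. For $a\le b\le c$ with $a<c$, it has an edge from $ab$ to $bc$ of weight $\omega D(a,c]+\omega_0D(a,b]$. Let $\bar W(l)$, $2\le l\le 2N$, be the least weight of an $l$-edge path from $00$ to $NN$.

Such a path visits nodes $t_{-1}t_0,\ t_0t_1,\ \dots,\ t_{l-1}t_l$, where $t_{-1}=t_0=0$ and $t_{l-1}=t_l=N$. The edge conditions say exactly that $(t_1,\dots,t_{l-2})$ is a list with entries in $[1,N-1]$ whose two hands are strictly increasing. These paths therefore correspond bijectively to the alternating 2DSQs of size $l-2$.

Along the path, the intervals $(t_i,t_{i+2}]$ are the side codecells. The intervals $(t_i,t_{i+1}]$ are the central codecells, together with $(0,0]$. The weight of the path is thus (2), and

$$\bar W(n+2)=\min\{C(\mathbf Q):\mathbf Q\text{ alternating of size }n\}.\tag{5}$$

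The graph is needed only to state the theorem in its original form.

## IV. Convexity and the Lagrangian Solution

Given two convex 2DSQs, merge their four lists and deal the result into hands $H_1,\dots,H_4$. The two new 2DSQs are $(H_1,H_3)$ and $(H_2,H_4)$.

For example, take the 2-level 2DSQ $((4),(5))$ and the 4-level 2DSQ $((1,2,7),(3,7,9))$. The merged list is $1,2,3,4,5,7,7,9$. Dealing gives the 3-level 2DSQs $((1,5),(3,7))$ and $((2,7),(4,9))$. Their central lists $1,3,5,7$ and $2,4,7,9$ are the result of dealing the same merged list into two hands. This observation drives the proof of the following statement, given in Appendix A.

**Proposition 1.** Assume (3) or (4). Then:

i) $\bar W(n+2)=F(n)$ for $0\le n\le 2N-2$, and $\bar D(K)=\bar W(2K)$ for $1\le K\le N$;

ii) $2\bar W(l)\le \bar W(l-1)+\bar W(l+1)$ for $3\le l\le 2N-1$;

iii) $2\bar D(K)\le\bar D(K-1)+\bar D(K+1)$ for $2\le K\le N-1$.

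Part ii) is [7, Proposition 2], and part iii) is [7, Remark 1]. Part i) contains the alternation result [7, Proposition 1]. Let $G(\lambda)$ be $G$ with $\lambda$ added to every edge weight.

**Corollary.** Assume (3) or (4), and let $1\le K\le N$. There is a $\lambda$ for which some minimum-weight path from $00$ to $NN$ in $G(\lambda)$ has $2K$ edges. Every such path gives an optimal $K$-level balanced convex 2DSQ.

*Proof.* By ii), there is a $\lambda$ with

$$\bar W(2K)-\bar W(2K+1)\le\lambda\le\bar W(2K-1)-\bar W(2K),$$

where an undefined bound is omitted. The convex sequence $\bar W(l)+\lambda l$ is then least at $l=2K$. A minimum-weight path of $G(\lambda)$ with $2K$ edges has weight $\bar W(2K)$ in $G$, and this equals $\bar D(K)$ by i). □

## V. Monotonicity in $G(\lambda)$

The dynamic program of [7] relies on one more fact. For a node $ab\ne00$, let $\xi_\lambda(a,b)$ be the largest $\xi$ such that some minimum-weight path from $00$ to $ab$ in $G(\lambda)$ ends with the edge $(\xi a,ab)$.

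**Proposition 2** ([7, Proposition 3])**.** Assume (3) or (4). If $ab$ and $a'b'$ are nodes other than $00$, with $a\le a'$ and $b\le b'$, then $\xi_\lambda(a,b)\le\xi_\lambda(a',b')$.

Proposition 1 does not depend on this fact. For completeness, Appendix B gives a proof without the induction of [7]. It uses the standard lattice argument of Topkis [12], in the form found in [3, Lemma 4.3].

## VI. The Reproduction Alphabet

Let $d$ be monotone and $\mathcal B$ finite. Among the nearest points of $\mathcal B$ on the two sides of $x_j$, let $r_j$ be one with least distortion. The inequality in (3) then follows from monotonicity, so only the order $r_1\le\dots\le r_N$ needs checking. It holds in two natural situations:

- The set $\mathcal B$ meets every interval $[x_j,x_{j+1}]$. A point of $\mathcal B$ in that interval lies between $r_j$ and $r_{j+1}$.
- The measure $d$ is a nondecreasing function of $|x-y|$, and $\mathcal B$ is any finite set. Take $r_j$ nearest to $x_j$, breaking ties to the left.

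Monotonicity of $d$ alone is not sufficient when $\mathcal B$ is arbitrary. Take the uniform source on $\{1,2,3\}$ and $\mathcal B=\{0,4\}$. Let $d(x,\cdot)$ vanish at $x$ and be linear on each side of $x$, with

$$\big(d(x,0),d(x,4)\big)=(3,6),\ (6,3),\ (3,6)\quad\text{for }x=1,2,3.$$

Every partition into one or two nonempty codecells has distortion $4$, and the partition into three has distortion $3$. For $\omega=\omega_0=1/4$, the values $\bar W(2),\bar W(3),\bar W(4)$ are $3,\ 3,\ 11/4$. The values $\bar D(1),\bar D(2),\bar D(3)$ are $3,\ 11/4,\ 9/4$. Neither sequence is convex.

The theorem of [7] should therefore be read with (4) as a standing hypothesis, which is how its proof uses it.

## VII. Conclusion

Under (3) or (4), dealing sorted thresholds never increases the total distortion of a family of partitions. A deal into four hands refines a deal into two, so one rearrangement serves the side and central quantizers together. This gives the alternation of thresholds, the convexity of the minimum distortion and the existence of a Lagrangian multiplier for balanced convex 2DSQ design.

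## Appendix A. Proof of Proposition 1

**Lemma 1.** Assume (3) or (4). If $T_1+\dots+T_m$ is dealt into hands $H_1,\dots,H_m$, then

$$\sum_{k=1}^m D(H_k)\le\sum_{k=1}^m D(T_k).$$

*Proof.* Let the merged list be $z_1\le\dots\le z_n$. Put $z_i=0$ for $i\le0$ and $z_i=N$ for $i>n$. The lists $T_k$ have $n+m$ codecells in all, which we call old. The new codecells, those of the hands, are

$$(z_{i-m},z_i],\qquad 1\le i\le n+m.$$

The old and new families have the same left endpoints and the same right endpoints, counted with multiplicity. We give a separate argument for each hypothesis.

*Under (3).* Give each nonempty old codecell $(a,b]$ an optimal reproduction value in $[r_{a+1},r_b]$. This is possible because, by (3), moving a value from outside this interval to its nearer end harms no symbol of the codecell. Give an empty codecell $(a,a]$ the value $r_{\max(a,1)}$. Sort these values as $y_1\le\dots\le y_{n+m}$, and give $y_i$ to the $i$-th new codecell.

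Fix a symbol $x_j$. In either family its total distortion is $\sum_i d(x_j,y_i)$, less the terms of the codecells that miss it. Both families have the same number $\alpha$ of codecells to its left ($b<j$) and the same number $\beta$ to its right ($a\ge j$).

- In the old family, the omitted terms belong to $\alpha$ values that are at most $r_j$ and $\beta$ values that are at least $r_j$.
- In the new family, they belong to the $\alpha$ smallest and the $\beta$ largest of all the values.

Compare the omitted values on each side in sorted order. Each new one lies on the same side of $r_j$ as the old one, and at least as far away. By (3), the new family omits at least as much, so the total distortion of $x_j$ does not increase. Multiply by $p_j$ and sum over $j$. Optimizing the new reproduction values can only lower the result.

*Under (4).* Start with the old family. While it contains codecells $(a,b']$ and $(a',b]$ with $a<a'\le b<b'$, replace them by $(a,b]$ and $(a',b']$. This keeps the left and the right endpoints and does not increase the distortion. The sum of squared lengths drops by $2(a'-a)(b'-b)$, so the process stops. At that point the left and right endpoints are matched in sorted order, which gives the new family. □

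**Proof of Proposition 1.** Let $\mathbf Q=(U,V)$ and $\mathbf Q'=(U',V')$ be convex 2DSQs whose sizes add up to $2n$. Deal the list $U+V+U'+V'=(z_1,\dots,z_{2n})$ into hands $H_1,\dots,H_4$. No value occurs more than four times in this list, so every hand is strictly increasing. Moreover,

$$H_1+H_3=(z_1,z_3,z_5,\dots),\qquad H_2+H_4=(z_2,z_4,z_6,\dots).$$

Hence $(H_1,H_3)$ and $(H_2,H_4)$ are alternating 2DSQs of size $n$. Their central lists are the two hands of $(U+V)+(U'+V')$. Lemma 1 with $m=4$ and with $m=2$ gives

$$D(H_1)+D(H_2)+D(H_3)+D(H_4)\le D(U)+D(V)+D(U')+D(V'),$$

$$D(H_1+H_3)+D(H_2+H_4)\le D(U+V)+D(U'+V').$$

Multiply these by $\omega$ and $\omega_0$, respectively, and add. By (2) and (5), we obtain $2\bar W(n+2)\le C(\mathbf Q)+C(\mathbf Q')$. Choosing $\mathbf Q$ and $\mathbf Q'$ optimal for the sizes $n-s$ and $n+s$ yields

$$2\bar W(n+2)\le F(n-s)+F(n+s),\qquad 0\le n-s\le n+s\le 2N-2.\tag{6}$$

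Take $s=0$. Then $\bar W(n+2)\le F(n)$, and the reverse inequality is immediate from (5). An alternating 2DSQ of size $2K-2$ is $K$-level balanced, so $F(2K-2)\le\bar D(K)\le\bar W(2K)$. This proves i).

In view of i), inequality (6) with $s=1$ and $n=l-2$ is ii). With $s=2$ and $n=2K-2$ it is iii). □

## Appendix B. Proof of Proposition 2

Property (4) holds under either hypothesis: apply Lemma 1 to the two-entry lists $(a,b')$ and $(a',b)$ and cancel the outer codecells.

Read a path from $00$ to $ab$ backwards as $s_0=b,\ s_1=a,\ s_2,\dots$, and continue it with zeros. The sequences obtained are exactly the nonincreasing sequences of nonnegative integers that begin with $b,a$ and satisfy $s_{i+2}<s_i$ whenever $s_i>0$. The weight of the path in $G(\lambda)$ is

$$\sum_{i\ge0}\Big(\omega D(s_{i+2},s_i]+\omega_0D(s_{i+2},s_{i+1}]\Big)+\lambda\,\#\{i:s_i>0\}.\tag{7}$$

Let $s$ and $s'$ be minimum-weight paths to $ab$ and $a'b'$, with $s_2=\xi_\lambda(a,b)$. Their termwise minimum and maximum are again nonincreasing and satisfy the strictness condition. Since $a\le a'$ and $b\le b'$, they are paths to $ab$ and $a'b'$, respectively.

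Compare the two old paths with the two new ones term by term in (7). Each pair of codecells is either unchanged or, if one is strictly nested in the other, uncrossed as in (4). The total number of positive entries is unchanged. The total weight therefore does not increase, so both new paths have minimum weight. Hence

$$\xi_\lambda(a',b')\ge\max(s_2,s_2')\ge\xi_\lambda(a,b).\qquad\square$$
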